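# SHARP MINIMAX REGRET FROM POPULATION MARGINALS IN STACKELBERG MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader who steers a large population can often measure its state but not its decisions. For linear Stackelberg mean-field games with quantal followers, the minimax regret under such state observation (SO) was known up to an unspecified power of $\log T$. We determine its exact order. The expected minimax regret is $\Theta(T^{(r+1)/(r+2)})$, where $r=\min\{d_F,A-1,X(B-1)\}$. Confidence $1-\delta$ costs exactly a factor $(\log(1/\delta))^{1/(r+2)}$, until regret becomes linear. Both statements extend from Lipschitz features to every Hölder order $\beta>0$, with $r/\beta$ in place of $r$. Under marginal observation (MO), which also reveals action frequencies, we lower the known dimension bound $X(B-1)$ to $(X-1)(B-1)$ and obtain exact orders in new regimes. Finally, we identify model dimensions for which the MO minimax regret is $T^{5/7+o(1)}$. The effective dimension there is $3/2$, a value that comes from point–line incidence geometry.

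## 1 INTRODUCTION

A utility that sets incentives sees how consumption is distributed, but not how much effort each consumer makes (Élie et al., 2021). It must therefore learn a good commitment from outcomes alone. Anonymous (2026), hereafter LPM, models this task as an episodic Stackelberg mean-field game and proves that the SO minimax regret is $\widetilde\Theta(T^{(r+1)/(r+2)})$. Here $r=\min\{d_F,A-1,X(B-1)\}$, the follower features have dimension $d_F$, the leader has $A$ actions, and followers have $X$ states and $B$ actions.

LPM's upper bound carries a factor $\log^q(T/\delta)$, while its lower bound has no logarithm and holds only with constant probability. Its MO bounds leave polynomial gaps. This raises the question: *What is the exact price of hidden follower actions?*

For SO we answer it in both the episode count and the confidence level. If the leader features are $\beta$-Hölder in the population, then, with all other model parameters fixed,

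$$\mathfrak R^*_{\rm SO}(T)=\Theta\Big(T^{\frac{r+\beta}{r+2\beta}}\Big),\qquad \mathfrak R^*_{\rm SO}(T,\delta)=\Theta\Big(T\min\Big\{1,\frac{\log(1/\delta)}{T}\Big\}^{\frac{\beta}{r+2\beta}}\Big).$$

The case $\beta=1$ is precisely LPM's class. The main tool is a reduction from episodic learning to stationary one-state problems that loses only a constant factor.

The reduction also applies to MO, where we improve powers of $T$. We show that MO is strictly easier than SO whenever $r=X(B-1)\ge1$. We also find a case in which LPM's bounds, $\Omega(T^{2/3})$ and $\widetilde O(T^{3/4})$, are both loose and the true exponent is $5/7$. Hence no integer-valued effective dimension describes MO in general.

## 2 RELATED WORK

The model, the dimension $r$, the support reduction, the finite marginal diagnostics and the two-state lower-bound game are due to LPM. Chen et al. (2023) and Zhang (2026) study quantal Stackelberg learning with observed follower actions.

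Logarithm-free expected regret is known for finite bandits (Audibert and Bubeck, 2009) and tabular episodic problems (Zamir et al., 2026). Running a tabular method on a grid of commitments gives dimension $\min\{A-1,X(B-1)\}$, but exploits neither a small $d_F$ nor smoothness above one. Kash et al. (2022) place an adversarial bandit learner at each state under mixing assumptions, which our reduction does not need.

Our one-state learner assembles known ideas: barycentric spanners (Awerbuch and Kleinberg, 2008), elimination under misspecification (Lattimore et al., 2020), an index over base learners (Cutkosky et al., 2020), and a bonus inversely proportional to the sample count (Simchi-Levi et al., 2022). Liu et al. (2021) combine local polynomial models in smooth bandits; see also Paquier et al. (2026). We claim no novelty for that one-state special case.

The exponent $5/7$ uses the incidence theorem of Cohen et al. (2024), whose sharpness was proved by Pohoata (2026). We convert it into an algorithm through the estimation-to-decisions method (Foster et al., 2021). Independence numbers play a role similar to theirs in learning with feedback graphs (Alon et al., 2015).

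## 3 PROBLEM FORMULATION

### 3.1 Linear games with quantal followers

An episode has $H$ steps and a fixed initial state. The observed state $z=(s,\mu)$ consists of one of $S$ leader states and a distribution $\mu$ over follower states. Known features $\phi(s,a,\mathcal P)$ and $\varphi(s,a,x,b)$ take values in the unit balls of $\mathbb R^{d_L}$ and $\mathbb R^{d_F}$. Here $\mathcal P$ is a joint distribution of follower states and actions.

At step $h$, the unknown follower parameter $\theta_h^*$ is *admissible*: it lies in $\Theta=\{\|\theta\|_2\le B_\Theta\}$ and all rewards $\langle\varphi,\theta_h^*\rangle$ lie in $[0,1]$. A commitment $p\in\Delta([A])$ induces

$$\Lambda(\theta,p)_{xb}=\eta\sum_a p(a)\langle\varphi(s,a,x,b),\theta\rangle,\qquad \mathcal P_\theta(z,p)(x,b)=\mu(x)\operatorname{softmax}_b\Lambda(\theta,p)_{x}.$$

Logit tables are restricted to rows with $\mu(x)>0$ and taken modulo row constants. To measure distances, we normalize the last column to zero.

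The leader draws $a\sim p$ and receives $u_h=\langle\phi,\xi_h^*\rangle\in[0,1]$, where $\|\xi_h^*\|_2\le1$. The next state has law $\mathbb P_h=\langle\phi,\omega_h^*\rangle$ for a vector $\omega_h^*$ of finite signed measures. Both are defined for every $(s,a,\mathcal P)$ and evaluated at $\mathcal P_{\theta_h^*}(z,p)$. The next population is a deterministic function of $(s,a,\mathcal P)$. Consequently, at most $Z=Sd_L$ states are reachable per step (LPM, Lemma 10). The coefficients $\xi_h^*,\omega_h^*$ are unknown.

**Assumption 1 (Smoothness).** Let $m=\lceil\beta\rceil-1$. The derivatives of $\phi(s,a,\cdot)$ of orders $1,\dots,m$ are bounded by $L_\phi$. Its $m$th derivative is $(\beta-m)$-Hölder in $\ell_1$ with constant $L_\phi$.

**Assumption 2 (Bellman closure).** For every Borel $V$ with values in $[0,H]$, we have $u_h+\mathbb P_hV=\langle\phi,v\rangle$ for some $\|v\|_2\le R_UH$.

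The second assumption is equivalent to LPM's envelope formulation, by its Appendix B.5.

### 3.2 Observation regimes and regret

Before episode $t$, the leader announces a Borel Markov policy $\pi^t$. Under SO it observes the states and its own actions and rewards. Under MO it also observes the action marginal $\alpha^{\theta_h^*}(p)=\sum_x\mathcal P_{\theta_h^*}(z,p)(x,\cdot)$ of each executed commitment. With $J$ denoting expected return, regret is $\mathrm{Reg}(T)=\sum_{t\le T}[J^*-J(\pi^t)]$.

Fix the dimensions, with $S,H,A,d_L\ge2$, and fix $\beta,\eta,B_\Theta,L_\phi>0$ and $R_U>1$. Constants $c,C>0$ depend only on these numbers. Let $\mathfrak R^*_{\mathsf O}(T)$ be the minimax expected regret over all such features and games in regime $\mathsf O$. Let $\mathfrak R^*_{\mathsf O}(T,\delta)$ be the infimum of the $x$ for which some algorithm has $\Pr\{\mathrm{Reg}(T)>x\}\le\delta$ in every game. Put

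$$R_D(T)=T^{\frac{D+\beta}{D+2\beta}},\qquad R_D(T,\delta)=T\min\{1,\log(1/\delta)/T\}^{\frac{\beta}{D+2\beta}}.$$

A regime has *exact dimension* $D$ if its two minimax regrets are $\Theta(R_D(T))$ and $\Theta(R_D(T,\delta))$, uniformly over $T\ge1$ and $0<\delta\le1/8$.

## 4 OPTIMISTIC LEARNING WITHOUT LOGARITHMIC LOSS

### 4.1 Local models and local learners

Fix a pair $(h,z)$ and a continuation $U$ with values in $[0,3]$. A visit with successor $y$ yields the bandit reward $Y=u_h/H+U(y)\in[0,4]$. By Assumption 2, its mean is

$$f(p)=\langle\psi(\theta_h^*,p),v\rangle,\qquad \psi(\theta,p)=\sum_ap(a)\phi(s,a,\mathcal P_\theta(z,p)),\qquad\|v\|_2\le C.\tag{1}$$

Write $f^*=\max f$. A *chart* is a finite set $E$ of commitments together with a map $\chi:E\to\mathbb R^d$, where $d\le C$. It is *$\epsilon$-valid* if $\max_Ef\ge f^*-\epsilon$ and some linear function of $\chi$ approximates $f$ within $\epsilon$ on $E$.

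**Lemma 1 (Chart lists).** *Suppose that either*

*(a) $\theta_h^*$ lies in a known set $F\subseteq\Theta$ that has $\sigma$-nets of size $C\sigma^{-k}$ for $0<\sigma\le1$; or*

*(b) the affine map $p\mapsto\Lambda(\theta_h^*,p)$ on the simplex has rank at most $k$.*

*Then, for $0<\epsilon\le1$, the learner can list at most $C\epsilon^{-k/\beta}$ charts of which one is $\epsilon$-valid.*

We track estimation failures by their size as well as their probability. For a random variable $\zeta\ge0$, define the subadditive quantity $\|\zeta\|_\epsilon=\Pr(\zeta>0)+\mathbb E\zeta/\epsilon$.

**Definition 1.** Let $\rho\ge0$. A *$\rho$-learner* receives $U$, an integer $n\ge1$ and a number $\ell\ge1$. With $\epsilon=(\ell/n)^{1/(\rho+2)}$, it plays $n$ rounds so that

$$\sum_{t\le n}[f^*-f(p_t)]\le Cn(\epsilon+\zeta)\quad\text{for some }\zeta\ge0\text{ with }\|\zeta\|_\epsilon\le Ce^{-\ell}.$$

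**Lemma 2 (Learning from charts).** *If for every $\epsilon\le1$ the learner can list at most $C\epsilon^{-\rho}$ charts including an $\epsilon$-valid one, then a $\rho$-learner exists.*

### 4.2 Planning with frozen continuations

Local learners need stationary rewards, so each state freezes its continuation and occasionally restarts.

**Algorithm 1.** *Input:* $T$, a level $\ell_0\ge1$, and $\rho$-learners. Set

$$\epsilon_0=(\ell_0/T)^{1/(\rho+2)},\qquad\kappa(n)=\epsilon_0(T/n)^{3/4}.$$

The constants $c_h,L_h$ are chosen in Appendix A.3. A pair $(h,z)$ with $N$ visits holds an estimate $\widehat V$, initially $0$, and a width $w=\min\{1,c_h\kappa(N)\}$, initially $1$. Both are zero at step $H+1$. Each pair proceeds as follows.

1. Play a prescribed list of commitments on the first $n_0$ visits. Under SO, take $n_0=1$. Divide all later visits into *runs*.
2. When a run starts, freeze the step-$(h+1)$ functions $w$ and $U=\widehat V+2w$.
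3. Use fresh $\rho$-learners on blocks of lengths $n=1,2,4,\dots$, with $\ell=\ell_0+2\log(T/n)$.
4. End the run at the first length $n$ for which its successors satisfy $\sum_{t\le n}w(y_t)\ge L_hn\kappa(n)$.
5. Let $\widehat V(z)$ be the average of $Y$ over the longest run so far, including the current one, clipped to $[0,1]$.

All updates and random choices are made between episodes. Each announced policy is constant outside finitely many states, so it is Borel.

### 4.3 Theoretical guarantees

**Proposition 3 (Constant-factor reduction).** *Suppose every reachable pair has a $\rho$-learner after its $n_0\le C$ prescribed visits. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le CT\epsilon_0,\qquad \Pr\{\mathrm{Reg}(T)>CT\epsilon_0\}\le Ce^{-\ell_0}.$$

**Theorem 4 (SO upper bound).** *For $T\ge1$ and $0<\delta\le1/8$,*

$$\mathfrak R^*_{\rm SO}(T)\le CR_r(T),\qquad\mathfrak R^*_{\rm SO}(T,\delta)\le CR_r(T,\delta).$$

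*Proof.* Lemma 1(a) holds with $k=d_F$, and Lemma 1(b) holds with $k=\min\{A-1,X(B-1)\}$. Lemma 2 therefore gives $(r/\beta)$-learners. Apply Proposition 3 with $\ell_0=1$ or $\ell_0=\log(C/\delta)$, and use $\mathrm{Reg}(T)\le HT$. ∎

**Why restarts cost no logarithm.** The continuation overestimates each successor by at least its width. A good local learner therefore visits uncertain successors nearly as often as any comparably good commitment could. Once a successor has ended a run, it cannot end another run of similar length. There are then at most $Z$ runs per dyadic length, and their costs form a geometric series.

## 5 MATCHING LOWER BOUNDS AND THE EXACT MINIMAX ORDER

### 5.1 A lower bound at every confidence level

**Definition 2.** A *testing family of dimension $D>0$* consists of a population $\mu^\circ$ and an $s$-independent follower feature with the following property. For every small $\sigma$, there are $N\ge c\sigma^{-D}$ admissible parameters $\theta_j$ and a set $\mathcal U$ of tables such that:

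- each map $\Lambda(\theta_j,\cdot)$ takes some value in $\mathcal U$;
- the sets $G_j=\{p:\operatorname{dist}(\Lambda(\theta_j,p),\mathcal U)<\sigma\}$ are disjoint.

The family is *blind* if all the maps $\alpha^{\theta_j}$ coincide.

**Theorem 5 (Lower bound).** *A testing family of dimension $D$ implies*

$$\mathfrak R^*_{\rm SO}(T)\ge cR_D(T),\qquad\mathfrak R^*_{\rm SO}(T,\delta)\ge cR_D(T,\delta)\quad(0<\delta\le1/8).$$

*A blind family implies the same bounds for MO. The bounds with $D=0$ always hold in both regimes. If $r\ge1$, a testing family of dimension $r$ exists.*

### 5.2 Minimax characterization

**Corollary 6 (Main result).** *For every $\beta>0$, SO has exact dimension $r$. In LPM's class, where $\beta=1$,*

$$\boxed{\mathfrak R^*_{\rm SO}(T)=\Theta\big(T^{\frac{r+1}{r+2}}\big),\qquad \mathfrak R^*_{\rm SO}(T,\delta)=\Theta\big(\min\big\{T,\;T^{\frac{r+1}{r+2}}(\log\tfrac1\delta)^{\frac1{r+2}}\big\}\big).}$$

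## 6 HOW MUCH DO ACTION MARGINALS HELP?

### 6.1 A smaller dimension bound and new exact regimes

LPM's capacity $C_{\rm lin}$ is the largest dimension of a linear space of tables on which the action marginal is constant for some $\mu$. It is at most $X-1$. Define

$$\bar r=\min\big\{d_F-\mathbf 1\{C_{\rm lin}<d_F\},\;A-1,\;(X-1)(B-1)\big\}.$$

LPM's upper bound has $X(B-1)$ as the last entry, and has logarithmic factors.

**Theorem 7.** *The two MO minimax regrets are at most $CR_{\bar r}(T)$ and $CR_{\bar r}(T,\delta)$, respectively. MO has exact dimension $\bar r$ in each of the following cases:*

1. *$\bar r\le C_{\rm lin}$;*
2. *$\bar r\le X-\lceil X/B\rceil$ and $\eta\min\{1,B_\Theta\}>\log2$;*
3. *$A-1\le\lfloor (X-1)/2\rfloor(B-1)$ and $d_F\ge2A-1$.*

Case 1 removes the logarithms from LPM's matching MO results. Under its condition on $\eta$, case 2 extends LPM's separation at $d_F=X$ from multiples of $X$ to every $B\ge X$. Case 3 is a commitment-limited regime in which action marginals do not change the minimax order.

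### 6.2 A fractional effective dimension

**Theorem 8.** *Let $\beta=1$, $X=2$, $d_F=3$, $d_L=2$ and $A\ge3$, and let $B\ge6$ be even. Then*

$$\mathfrak R^*_{\rm MO}(T)=T^{5/7+o(1)}.$$

In the hardest instances, the marginals leave a plane of possible parameters. Each commitment produces a response that is constant along some family of parallel lines in that plane. A hard testing family thus needs many points, each on a line that stays $\sigma$ away from all the other points. The largest such configuration has size $\sigma^{-3/2+o(1)}$.

## 7 CONCLUSION

We determined the SO minimax regret up to constants, jointly in $T$ and $\delta$ and for every smoothness order. Our constants are not optimized and grow exponentially with $H$. For MO we improved the general upper bound and settled several regimes, one of which has a fractional dimension. The MO exponent for arbitrary model dimensions remains open. In particular, the lower bound in Theorem 8 holds for all $d_L\ge2$, but our matching upper bound needs $d_L=2$.

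## A PROOF OF THE SO UPPER BOUND

We use two elementary facts. First, integration of the tail gives

$$\Pr(W>\tau+x)\le Ce^{-\ell-x/\tau}\ \text{ for all }x\ge0\quad\Longrightarrow\quad\|(W-\tau)_+\|_\tau\le2Ce^{-\ell}.\tag{2}$$

Second, let $M_t$ be a martingale whose increments have conditional range at most one, and let $\epsilon$ be as in Definition 1. Then

$$\max_{t\le n}|M_t|\le n(\epsilon+\zeta),\qquad\|\zeta\|_\epsilon\le Ce^{-\ell}.\tag{3}$$

This is trivial if $\epsilon>1$. Otherwise $n\epsilon^2\ge\ell$, and it follows from (2) and the maximal Azuma–Hoeffding inequality.

### A.1 Chart lists

*Proof of Lemma 1.* Softmax has bounded derivatives of every order, so $\psi$ is uniformly $\beta$-Hölder in $(\theta,p)$. Put $\sigma=c\epsilon^{1/\beta}$.

(a) Let $E$ be a net of the simplex fine enough to contain an $\epsilon$-optimal commitment. For each center $\bar\theta$ of a $\sigma$-net of $F$, let $\chi(p)$ list the $\theta$-derivatives of $\psi$ at $(\bar\theta,p)$ of orders $0,\dots,m$. At the center nearest $\theta_h^*$, Taylor's theorem writes (1) as a linear function of $\chi(p)$, with error at most $C\sigma^\beta\le\epsilon$.

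(b) We use LPM's support argument. If $p^*$ is optimal, then $f$ is linear on the polytope $\{p:\Lambda(\theta_h^*,p)=\Lambda(\theta_h^*,p^*)\}$. Some vertex is therefore optimal, and it has at most $k+1$ nonzero coordinates. Cover the faces of dimension at most $k$ by $C\sigma^{-k}$ balls of radius $\sigma$. For each ball, let $E$ be a sufficiently fine net of its intersection with the simplex, and let $\chi$ list the monomials of degree at most $m$. Taylor's theorem again gives validity. ∎

### A.2 Learning at one state

*Proof of Lemma 2.* We may assume $\epsilon\le1$ and that each $\chi$ has a coordinate equal to one.

**A base learner for each chart.** Use phases $j=J,J-1,\dots,0$, where $J=\lceil\log_2(1/\epsilon)\rceil$. Put $\tau_j=2^j\epsilon$ and $d'=2d+1$. Initially all of $E$ is active.

In phase $j$, choose active commitments $p_i$ whose features form a maximum-volume basis of the span of the active features. By Cramer's rule, every active $p$ has $\chi(p)=\sum_ic_i(p)\chi(p_i)$ with $|c_i(p)|\le1$. Sample each $p_i$ exactly $n_j=\lceil8(\ell+2j)/\tau_j^2\rceil$ times, and call the average $\bar Y_i$. Set $\widehat f(p)=\sum_ic_i(p)\bar Y_i$, and keep the commitments with $\widehat f(p)\ge\max\widehat f-2d'\tau_j$. After phase $0$, play one survivor forever.

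Consider a valid chart, run indefinitely. Put $\zeta_j=\sum_i(|\bar Y_i-f(p_i)|-\tau_j)_+$. Hoeffding's inequality and (2) give $\|\zeta_j\|_\epsilon\le C2^je^{-\ell-2j}$. Hence $\zeta'=\sum_j\zeta_j$ satisfies $\|\zeta'\|_\epsilon\le Ce^{-\ell}$.

On the active set, $|\widehat f-f|\le d'\tau_j+\zeta_j$. If the best active commitment is removed, the empirical maximizer is worse by at most $2\zeta_j$. Every survivor is within $4d'\tau_j+2\zeta_j$ of the previous best. So every survivor of phase $j$ has gap at most $C\tau_j+2\zeta'$. The first phase has gaps at most $4\le4\tau_J$. Since $\sum_jn_j\tau_j\le C\ell/\epsilon$, the first $t$ rounds have total gap at most $C\ell/\epsilon+t(C\epsilon+2\zeta')$.

Let $M_t=\sum_{i\le t}[f(p_i)-Y_i]$ along these rounds. Ville's inequality for the supermartingale $\exp(xM_t/2-x^2t/2)$ gives

$$\Pr\{\exists t:M_t\ge2\ell/\epsilon+xt\}\le e^{-\ell x/\epsilon}.$$

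Apply (2) to $\sup_{t\ge1}(M_t-2\ell/\epsilon)/t$. It follows that the cumulative reward of the valid chart satisfies

$$\Sigma(t)\ge t\underline f-\lambda\quad\text{for all }t,\tag{4}$$

where $\lambda=C\ell/\epsilon$ is known, $\underline f=f^*-C(\epsilon+\zeta'')$, and $\|\zeta''\|_\epsilon\le Ce^{-\ell}$.

**Combining the charts.** Suppose chart $i$ has been called $t_i$ times and has earned $\Sigma_i$. Call a chart maximizing $(\Sigma_i+\lambda)/t_i$, interpreted as $+\infty$ when $t_i=0$. By (4), this maximum is always at least $\underline f$.

Looking at the last call of each chart gives $\Sigma_i\ge t_i\underline f-\lambda-4$ at the end. The total reward is therefore at least $n\underline f-C\epsilon^{-\rho}(\lambda+4)$. The subtracted term is at most $C\ell\epsilon^{-\rho-1}=Cn\epsilon$. Finally, (3) converts rewards into their means. ∎

### A.3 From local learners to episodic regret

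*Proof of Proposition 3.* Assume $\ell_0\le T$, since otherwise the claim is trivial. Divide all values by $H$. Let $V^*$ be the optimal value, and let $\Gamma(p)=V^*(z)-Q^*(z,p)\ge0$ be the gap at the pair under study. The function $n\kappa(n)$ is increasing and at least one.

**One excess variable.** A block of planned length $n\le T$ has accuracy $\epsilon_n\in[\epsilon_0,C\kappa(n)]$. For the analysis, complete interrupted blocks with independent fictitious samples. Let a block's excess $\zeta$ be the sum of the variable in Definition 1 and those in (3) for the reward and the at most $Z$ successor indicators. Conditionally on the past when the block begins,

$$\|\zeta\|_{\epsilon_0}\le C(\epsilon_n/\epsilon_0)e^{-\ell_0}(n/T)^2\le Ce^{-\ell_0}n/T.$$

The planned lengths of the blocks begun in a run sum to at most twice its length. They thus total at most $2HT$. Hence the sum $\Xi$ of all excesses obeys

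$$\|\Xi\|_{\epsilon_0}\le Ce^{-\ell_0}.\tag{5}$$

The argument is now pathwise until its last paragraph.

Consider run $i$ at a fixed pair, finished or not, with current length $n_i\ge1$. Write $\kappa_i=\kappa(n_i)$ and $e_i=\max\{\kappa_i,\Xi\}$. Let $P(p)$ be the transition law. Bars denote averages over the run, and $\widehat P_i$ is the empirical successor distribution. Summing over blocks gives

$$f_i^*-\bar f_i\le C_*e_i,\qquad\|\widehat P_i-\bar P_i\|_1\le C_*e_i,\qquad|\bar Y_i-\bar f_i|\le C_*e_i.\tag{6}$$

Since $U$ always lies in $[0,3]$, the constant $C_*$ does not depend on the $c_h$ or $L_h$.

**Induction claim.** We show by backward induction that each pair $(h,z)$ with $N\ge1$ visits satisfies

$$|\widehat V(z)-V^*(z)|\le c_h(\kappa(N)+\Xi),\qquad\sum_{t\le N}\Gamma(p_t)\le c_hN(\kappa(N)+\Xi).\tag{7}$$

Start with $c_{H+1}=0$. Given $c=c_{h+1}$, choose $L=L_h>\max\{4C_*+2c+1,\,22cZ^2\}$.

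By induction, the frozen functions satisfy $w_i-c\Xi\le U_i-V^*\le3w_i+c\Xi$. Therefore

$$\langle P(p),w_i\rangle-c\Xi\le f_i(p)-V^*(z)+\Gamma(p)\le3\langle P(p),w_i\rangle+c\Xi.$$

The stopping threshold is overshot by at most one, so $\langle\widehat P_i,w_i\rangle\le2L\kappa_i$. Together with (6), this yields

$$\langle P(p),w_i\rangle-\Gamma(p)\le7Le_i-\bar\Gamma_i\quad\text{for every }p.\tag{8}$$

Taking $p$ optimal, the same inequalities give

$$\bar\Gamma_i\le7Le_i,\qquad|\bar Y_i-V^*(z)|\le7Le_i.\tag{9}$$

**Counting runs.** Call a finished run *short* if $\kappa_i\ge\Xi$. By the stopping rule, we can charge it to a successor $y$ with $\widehat P_i(y)w_i(y)\ge L\kappa_i/Z$.

Suppose short runs $i<j$ have lengths in the same dyadic interval and are charged to the same $y$. Average (8) over the commitments of run $j$. Using (6), (9) and $\kappa_i\le2\kappa_j$, we get

$$\widehat P_j(y)w_i(y)\le\bar\Gamma_j+7L\kappa_i+C_*\kappa_j\le22L\kappa_j.$$

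Comparison with the charge of run $j$ gives $w_j(y)\ge w_i(y)/(22Z)$.

On the other hand, $y$ had at least $n_i\widehat P_i(y)$ visits when run $j$ started. Thus

$$w_j(y)\le c\kappa_i\widehat P_i(y)^{-3/4}\le c\kappa_i/\widehat P_i(y)\le cZw_i(y)/L.$$

This contradicts the choice of $L$. So each dyadic interval contains the lengths of at most $Z$ short runs.

**Closing the induction.** Since $n\kappa(n)$ is proportional to $n^{1/4}$, (9) bounds the total gap of the short runs by $CN\kappa(N)$. The other finished runs contribute at most $7LN\Xi$. The current run and the prescribed visits contribute at most $CN(\kappa(N)+\Xi)$. This proves the second part of (7).

For the first part, let $n^*$ be the longest run length. If $\kappa(n^*)<\Xi$, then (9) suffices. Otherwise all finished runs are short, so $N\le(4Z+1+n_0)n^*$. Then $\kappa(n^*)\le C\kappa(N)$, and (9) again suffices. If no run has been played, then $\kappa(N)\ge1/n_0$. A large enough $c_h$ covers all cases.

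**Regret.** Summing (7), the total realized gap is at most $CT(\epsilon_0+\Xi)$. By Bellman telescoping, each episode's regret is $H$ times the conditional mean of its total gap. Taking expectations and using (5) proves the first claim. For the second, $\Xi=0$ except with probability $Ce^{-\ell_0}$. Azuma's inequality bounds the difference between conditional and realized gaps by $C\sqrt{T\ell_0}\le CT\epsilon_0$, except with probability $e^{-\ell_0}$. ∎

## B PROOF OF THE LOWER BOUND

### B.1 The game

We adapt LPM's construction. Choose $c_0\in(1/R_U,1)$ and a small $c_1>0$. For a function $g$ with values in $[0,1/2]$, set

$$\phi(s_0,a,\mathcal P)=(c_0,c_1g(a,\mathcal P)),\qquad\phi(s,a,\mathcal P)=(c_0,c_1)\quad(s\ne s_0),$$

padded with zeros. The game starts at $s_0$, and the population is always $\mu^\circ$.

Step one moves to $s_1$ with probability $1/2+v\phi_2$, where $|v|\le1/4$, and otherwise to $s_0$. Later steps move to $s_0$. The only reward is $c_1\phi_2$ at step two. Set $\theta_h^*=0$ for $h\ge2$.

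These kernels are linear in $\phi$. For continuation values $V_0,V_1\in[0,H]$, the first transition has coefficient $((V_0+V_1)/(2c_0),\,v(V_1-V_0))$. Checking the four vertices bounds its norm by $H/c_0$. Later transitions obey the same bound. So Assumption 2 and the norm constraints hold for small $c_1$. The optimal step-two values of $s_1$ and $s_0$ differ by at least $c_1^2/2$.

Given a testing family, mollify the indicator of the $\sigma/2$-neighborhood of $\mathcal U$ at radius $\sigma/4$. The resulting function $b_\sigma\in[0,1]$ equals one on $\mathcal U$ and vanishes at distance at least $\sigma$. Its $j$th derivatives are $O(\sigma^{-j})$.

For admissible parameters, the entries of $\mathcal P$ in occupied rows are bounded below by a constant. Smoothing the logarithm below that constant gives a fixed map $\mathsf L$, with bounded derivatives, that recovers the logit table from $\mathcal P$. Put

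$$\epsilon=\sigma^\beta,\qquad g=c\epsilon\,b_\sigma\circ\mathsf L.$$

The derivatives of $g$ of order $j\le m+1$ are $O(c\sigma^{\beta-j})$. Interpolating between orders $m$ and $m+1$ verifies Assumption 1 for small fixed $c$.

### B.2 Testing

*Proof of Theorem 5.* Game $j$ uses $\theta_1^*=\theta_j$ and $v=1/4$. In this game, every first commitment outside $G_j$ loses at least $c\epsilon$. Let $N_j$ count the first commitments in $G_j$.

Let $\mathbb Q_j$ be the transcript law in game $j$. Let $\mathbb Q_0$ be the law with $v=0$ and the first testing parameter. Under SO, only the first transition has a conditional law that differs between these games. The same holds under MO if the family is blind.

By disjointness, some $j$ has $\mathbb E_0N_j\le T/N$. For small $\sigma$ we have $N\ge4$. Markov's inequality and the chain rule then give

$$\mathbb Q_0(N_j\le T/2)\ge\tfrac12,\qquad\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le C\epsilon^2\mathbb E_0N_j\le CT\epsilon^{2+D/\beta}.\tag{10}$$

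For $D=0$, instead take $\varphi=0$, $g=\frac12\mathbf 1\{a=1\}$ and $v=\pm\epsilon$. Let $G_+=\{p(1)>1/2\}$ and let $G_-$ be its complement. The loss bound is unchanged, and (10) holds for one of the two signs.

Choose $\epsilon=c'R_D(T,\delta)/T$, with $c'$ so small that the divergence is at most $\frac17\log(1/\delta)$. Data processing and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ imply

$$\mathbb Q_j(N_j\le T/2)\ge\tfrac14\delta^{2/7}>\delta.$$

On this event, regret is at least $cT\epsilon$. Taking $\delta=1/8$ gives the bound in expectation.

It remains to supply a family. Take linearly independent tables $W_1,\dots,W_D$, where $D\le\min\{d_F,A-1\}$. For a small fixed $\tau>0$, set

$$\Lambda=\tau\sum_{i\le D}\vartheta_ip(i)W_i,\qquad\vartheta\in[1,2]^D,\qquad\mathcal U=\Big\{\frac{\tau}{2D}\sum_iW_i\Big\}.\tag{11}$$

This is realized admissibly by $\theta=\sqrt\tau\vartheta$ and $\eta\varphi_i=\sqrt\tau\,\mathbf 1\{a=i\}(W_i+C)$. The target is hit at $p(i)=1/(2D\vartheta_i)$. Being within $\sigma$ of it forces these equalities up to $C\sigma$. A grid of $\vartheta$ with mesh $C'\sigma$ is therefore a testing family. For uniform $\mu^\circ$, the space of tables has dimension $X(B-1)$, so $D=r$ is allowed. ∎

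## C PROOF OF THE MO DIMENSION BOUNDS

### C.1 Tools

We use three earlier results.

**Diagnostics** (LPM, Lemma 9). There is a finite set of commitments, depending only on $A,X,B$, such that two admissible parameters whose marginals agree on it have the same marginal map. We use this set for the prescribed visits. Afterwards the learner knows $\alpha^*=\alpha^{\theta_h^*}$ and $F=\{\theta\in\Theta:\alpha^\theta=\alpha^*\}$.

**Uniform marginals** (LPM, Lemma 15). If $\alpha^\theta(p)$ is uniform for all $\theta$ and $p$, then each map $p\mapsto\Lambda(\theta,p)$ has rank at most $C_{\rm lin}$.

**Uniform covers** (Cluckers et al., 2020, Theorem 2.1.3, applied as in LPM, Lemma 12). In a uniformly bounded family of sets definable in $\mathbb R_{\rm an}$, every member of dimension $k$ has $\sigma$-nets of size $C\sigma^{-k}$, with one constant for the whole family. In particular, the finite members have bounded size. All families below are definable, because their descriptions use the exponential only on a bounded interval.

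### C.2 The upper bound in Theorem 7

By Lemma 2 and Proposition 3, it suffices to list $C\epsilon^{-k/\beta}$ charts for each entry $k$ in the definition of $\bar r$. Lists for alternative cases can be concatenated. The entries $d_F$ and $A-1$ were handled under SO.

Suppose $C_{\rm lin}<d_F$. If $\dim F<d_F$, use Lemma 1(a). Otherwise $F$ contains an open set, and analyticity gives $\alpha^\theta=\alpha^0$ for all $\theta$. This marginal is uniform, so Lemma 1(b) applies with $k=d_F-1$.

For the last entry, write $\Lambda^*=\Lambda(\theta_h^*,\cdot)$. If its rank is at most $(X-1)(B-1)$, use Lemma 1(b). Otherwise we claim that $\Lambda^*$ is isolated among the affine table-valued maps with marginal map $\alpha^*$.

If it were not, a limit of normalized differences would give a nonzero affine map $\dot\Lambda$ with

$$\sum_x\mu(x)q_{xb}(p)\Big[\dot\Lambda_{xb}(p)-\sum_{b'}q_{xb'}(p)\dot\Lambda_{xb'}(p)\Big]=0\quad\text{for all }b,p,$$

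where $q_x=\operatorname{softmax}\Lambda_x^*$. By analyticity, this holds on the affine hull of the simplex.

Fix a row $x$. The other rows have joint rank at most $(X-1)(B-1)$. Hence some direction $v$ changes row $x$ of $\Lambda^*$ and no other row. Along $p+tv$, the summands of all other rows are affine in $t$. So the summand of row $x$ is affine too.

That summand is $q_{xb}\cdot O(1+|t|)$. The slopes in row $x$ are not all equal, so $q_{xb}$ decays exponentially in at least one direction of $t$. The summand must therefore vanish identically. Thus $\dot\Lambda_x(p)$ is constant across actions for every $x$ and $p$. This means $\dot\Lambda=0$, a contradiction.

Consider the affine maps with marginal map $\alpha^*$ whose normalized entries are bounded by $\eta$ on the simplex. The isolated ones form a definable set of dimension zero, so there are at most $C$ of them. For each, take a fine net $E$ and $\chi(p)=\sum_ap(a)\phi(s,a,\mu\otimes\operatorname{softmax}\Lambda(p))$. The chart of $\Lambda^*$ is valid by (1). ∎

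### C.3 The lower bounds in Theorem 7

**Realizing affine families.** Let $\widetilde\Lambda(\vartheta,p)$ be affine in each argument, with $\vartheta$ in a bounded subset of $\mathbb R^{d_F-1}$. Let $\Lambda^0$ have entries in $[0,\eta t_0)$, where $0<t_0<\min\{1,B_\Theta\}$. For small $\tau$, the tables $\Lambda^0+\tau\widetilde\Lambda$ are realized admissibly by

$$\theta=(t_0,\sqrt\tau\vartheta),\qquad\varphi=\frac1\eta\Big(\frac{\Lambda^0+\tau\widetilde\Lambda(0,e_a)+C\tau}{t_0},\ \sqrt\tau\,\nabla_\vartheta\widetilde\Lambda(\vartheta,e_a)\Big),\tag{12}$$

where $e_a$ is the pure commitment to $a$. By Theorem 5, we may assume $\bar r\ge1$, and we need only construct blind families.

*Case 1.* Use (11) with the $W_i$ in a space attaining $C_{\rm lin}$, as LPM does.

*Case 2.* If $\bar r=d_F$, case 1 applies. So assume $\bar r\le d_F-1$. Take $\mu^\circ$ uniform, and split the rows into $\lceil X/B\rceil$ groups of size at most $B$.

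For a group of size $k$, index its rows by $\mathbb Z_k$. Split the actions into classes $K_i$, $i\in\mathbb Z_k$, whose sizes differ by at most one. In row $x$, give each action of $K_i$ the logit

$$t_{i+x}+\log(\lceil B/k\rceil/|K_i|).$$

Class $i$ then has probability $\operatorname{softmax}_{i+x}(t)$, whose average over $x$ is $1/k$. Varying $t$ in each group gives an affine space of dimension $X-\lceil X/B\rceil$ with constant marginal. Its offset $\Lambda^0$ has entries in $[0,\log2]$. Choose the $W_i$ parallel to this space, add $\Lambda^0$ to the tables and the target in (11), and apply (12).

*Case 3.* Put $D=A-1=\bar r$ and $k=\lfloor(X-1)/2\rfloor$. Let $\mu^\circ$ be uniform on $2k+1$ rows.

In the first $k$ rows, place $\tau p(1),\dots,\tau p(D)$ row by row in the first $B-1$ columns, and put zeros elsewhere. In the next $k$ rows, place $\tau\vartheta_1,\dots,\tau\vartheta_D$ in the same way, with $\vartheta\in[0,1/D]^D$. Give the last row the response $(k+1)/B$ minus the sum of the responses in those $k$ rows.

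For small $\tau$ this is a positive distribution. Its normalized logits are $O(\tau)$, and at most $D$ of them are nonzero. Treating them as extra parameters, (12) needs $2D+1\le d_F$ coordinates. The marginal does not depend on $\vartheta$.

Let $\mathcal U$ consist of the tables whose two groups of $k$ rows agree. Being within $\sigma$ of $\mathcal U$ forces $|p(i)-\vartheta_i|\le C\sigma$. A grid of $\vartheta$ gives a blind family of dimension $D$. ∎

## D PROOF OF THE FRACTIONAL EXPONENT

Constants in this appendix may also depend on the auxiliary numbers $k,\rho,\rho'$.

### D.1 The lower bound in Theorem 8

We need point–line configurations with the exponent of Pohoata (2026), at every scale and with separated labels. For completeness we construct them, using the sphere device of Behrend (1946).

Fix $k\ge3$. For a large integer $m$, put $q=1/(4km^2)$. Choose at least $m^{k-2}/k$ vectors $n\in\{0,\dots,m-1\}^k$ of equal Euclidean length. Define

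$$\mathsf x(n)=\sum_{l=1}^kn_lq^l,\qquad\mathsf a(n)=\sum_{l=1}^kn_lq^{k+1-l}.$$

For $n\ne n'$, expand $\mathsf a(n)(\mathsf x(n')-\mathsf x(n))$ in powers of $q$. The coefficients are integers of size at most $1/(4q)$. The coefficient of $q^{k+1}$ is $-\|n-n'\|^2/2\ne0$, and the higher powers contribute at most $q^{k+1}/2$. So the product is at distance at least $q^{k+1}/2$ from $q^k\mathbb Z$.

Let $j$ range over the pairs $(n,\mathsf y)$ with $\mathsf y\in q^k\mathbb Z\cap[0,1)$. There are at least $cm^{3k-2}$ such pairs. The points $(\mathsf a_j,\mathsf y_j)$ are $q^k$-separated, and

$$|\mathsf y_{j'}-\mathsf y_j+\mathsf a_j(\mathsf x_{j'}-\mathsf x_j)|\ge q^{k+1}/2\qquad(j\ne j').\tag{13}$$

Label two equally weighted rows by $x=\pm1$, and label the actions by $(e,i)\in\{\pm1\}\times[B/2]$. By (12), three follower coordinates realize

$$\Lambda_{x,(e,i)}=\tau\big[xe(\vartheta_2+2\vartheta_1p(1))+p(i)\mathbf 1\{i\le2\}\big].$$

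Each response is a product distribution. Averaging the two rows makes $e$ uniform and independent of $i$, so the marginal does not depend on $\vartheta$. Since $B/2\ge3$, the table is an injective linear image of $(p(1),p(2),\vartheta_2+2\vartheta_1p(1))$.

Let $\theta_j$ correspond to $\vartheta=(\mathsf x_j,\mathsf y_j)$. Let $p_j$ have first coordinates $(\mathsf a_j/2,\mathsf y_j/2)$, with the remaining mass on action $3$. Take $\mathcal U=\{\Lambda(\theta_j,p_j)\}_j$.

Given $\sigma$, choose the largest $m$ with $q^{k+1}\ge C\sigma$, for a large constant $C$. If $\Lambda(\theta_{j'},p)$ is within $\sigma$ of target $j$, then $(p(1),p(2))$ is within $O(\sigma)$ of $(\mathsf a_j,\mathsf y_j)/2$. Inequality (13) then forces $j'=j$. Hence the sets $G_j$ are disjoint.

This is a blind family of dimension $(3k-2)/(2k+2)$. Theorem 5, with $k$ arbitrarily large, gives $\mathfrak R^*_{\rm MO}(T)\ge T^{5/7-o(1)}$. ∎

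### D.2 Geometry of the compatible parameters

The next lemma extends LPM's second-derivative argument from linear to affine spaces.

**Lemma 9.** *If the marginal is constant on a nonempty open subset of an affine space of tables, that space has dimension at most $X-1$.*

*Proof.* Parametrize the space injectively by $\Lambda^0_{xb}+\langle W_{xb},t\rangle$, with $t=0$ in the open set. Let $q_x$ be the response at $t=0$, and put $v_{xb}=W_{xb}-\mathbb E_{q_x}W_x$. Differentiating coordinate $b$ of the marginal once and twice gives

$$\sum_x\mu(x)q_{xb}v_{xb}=0,\qquad\sum_x\mu(x)q_{xb}v_{xb}v_{xb}^\top=\sum_x\mu(x)q_{xb}\operatorname{Cov}_{q_x}(W_x).$$

In the second identity, the right side is positive definite by injectivity. By the first identity, the left side has rank at most $X-1$. ∎

Fix $3/2<\rho'<\rho<2$. By Proposition 3, the upper bound follows once we construct a $\rho$-learner after the diagnostics. If $\alpha^*$ is constant in $p$, Lemma 9 shows that $\Lambda^*$ has rank at most one, and Lemmas 1 and 2 apply. Assume from now on that $\alpha^*$ is nonconstant.

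We use Theorem 1.1 of Cohen et al. (2024) in the following form. *For $\rho'>3/2$ and small $\sigma$, take at least $\sigma^{-\rho'}$ points in the unit square and a line through each. Then some point lies within $\sigma$ of a line with a different index.*

**Lemma 10.** *For $0<\epsilon\le1$, every list of at least $N=\lceil C\epsilon^{-\rho'}\rceil$ pairs $(\theta_i,p_i)$ with $\theta_i\in F$ has positions $i\ne j$ with $\|\psi(\theta_j,p_i)-\psi(\theta_i,p_i)\|\le\epsilon$.*

*Proof.* Choose an action $b$ and a line $p+tv$ through the interior of the simplex on which $\alpha_b^*$ is nonconstant. Continue this function analytically to all real $t$.

For any $\theta\in F$, the function $\alpha_b^*(t)-\alpha_b^*(\infty)$ is a ratio of two nonzero exponential sums. Their exponents have the form $\sum_x\Lambda(\theta,v)_{x,b_x}$. The function is therefore asymptotic to a nonzero multiple of $e^{-\lambda_0t}$, where $\lambda_0$ is a difference of two such exponents. The number $\lambda_0$ is positive and is determined by $\alpha^*$. Each exponent is linear in $\theta$, so $F$ lies in at most $B^4$ affine planes.

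Some plane $\Pi$ contains at least $N/B^4$ of the listed parameters. If $\dim(F\cap\Pi)\le1$, a uniform cover shows that two of them are within $c\epsilon$. This suffices, since $\psi$ is Lipschitz in $\theta$.

Otherwise, analyticity gives $\alpha^\theta=\alpha^*$ on all of $\Pi$. By Lemma 9, the map $\theta\mapsto\Lambda(\theta,p_i)$ has rank at most one on $\Pi$. Thus $\psi(\cdot,p_i)$ is constant on a line in $\Pi$ through $\theta_i$. Rescale $\Pi\cap\Theta$ into the unit square and apply the incidence theorem at scale $c\epsilon$. ∎

### D.3 From incidences to a learner

Let $\epsilon=(\ell/n)^{1/(\rho+2)}$, which we may assume is at most one, and put $l=\log(e/\epsilon)$.

Transition kernels have mass one, so $\langle\phi,\mathbf e\rangle\equiv1$ for some vector $\mathbf e$. The learner can find such a vector from $\phi$. Let $\mathbf e^\perp$ be a unit normal to it, and set $g_\theta(p)=\langle\psi(\theta,p),\mathbf e^\perp\rangle$. Because $d_L=2$, we have $f=o+\lambda g_{\theta_h^*}$ with $|o|,|\lambda|\le C$.

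Choose a finite class $\mathcal M$ of functions $f_j=o_j+\lambda_jg_j$, where $g_j=g_{\theta_j}$, $\theta_j\in F$, $|o_j|\le C$ and $\epsilon^4\le|\lambda_j|\le C$. We can arrange that $\log|\mathcal M|\le Cl$ and that every possible $f$ is uniformly within $C\epsilon^4\le C\ell/n$ of some member.

**Lemma 11.** *Let $K=CNl^3$. For every convex combination $\widehat f$ of $\mathcal M$, there is a finitely supported distribution $q$ of commitments such that, for all $j$,*

$$\mathbb E_{p\sim q}[f_j^*-f_j(p)]\le C\epsilon+(K/\epsilon)\,\mathbb E_{p\sim q}(f_j(p)-\widehat f(p))^2.$$

*Proof.* Let $p_i$ maximize $f_i$ if $f_i^*>\max\widehat f$, and let it maximize $\widehat f$ otherwise. Fix a prior on $\mathcal M$, draw $i,j$ independently from it, and put

$$I=\mathbb E(f_j(p_i)-\widehat f(p_i))^2,\qquad m_i=f_i^*-\widehat f(p_i).$$

Then $\mathbb E[f_j^*-f_j(p_i)]\le\mathbb Em_i+\sqrt I$.

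For dyadic $\gamma\ge C\epsilon$, consider the bucket $\{i:\gamma<m_i\le2\gamma\}$, and let $\pi$ be its prior mass. In this bucket, $p_i$ maximizes $f_i$ and $0<f_i^*-\max\widehat f\le2\gamma$. Color $i$ by three labels:

- the integer $\lfloor10f_i^*/\gamma\rfloor$;
- the power of two $\lambda$ with $\lambda\le|\lambda_i|<2\lambda$;
- the residue of $\lfloor3\lambda g_i(p_i)/\gamma\rfloor$ modulo $8$.

There are at most $Cl$ colors. We claim that if $i,j$ share a color and $|g_j(p_i)-g_i(p_i)|\le\epsilon$, then

$$|f_j(p_i)-\widehat f(p_i)|\ge\gamma/10.\tag{14}$$

Otherwise $f_j^*-f_j(p_i)\in[0.8\gamma,2.2\gamma]$. Since $|\lambda_j|\epsilon\le\gamma/10$, this gives $|\lambda_j||g_j(p_j)-g_i(p_i)|\in[0.7\gamma,2.3\gamma]$. Hence $3\lambda|g_j(p_j)-g_i(p_i)|/\gamma\in[1.05,6.9]$. The floors in the third label then differ by between $1$ and $7$, a contradiction.

By Lemma 10, every list of $N'=CNl$ members of the bucket has two positions satisfying (14). Apply Turán's theorem to a long independent sample from the bucket. It shows that two independent members satisfy (14) with probability at least $1/(2N')$. Therefore $I\ge\pi^2\gamma^2/(200N')$.

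Summing over at most $Cl$ buckets gives

$$\mathbb E[f_j^*-f_j(p_i)]\le C\epsilon+\sqrt{KI}\le C'\epsilon+KI/\epsilon.$$

The commitments $p_i$ do not depend on the prior. The finite minimax theorem now supplies one $q$ that works for every $j$. ∎

*Proof of the upper bound in Theorem 8.* Let $\widehat f_t$ be the exponentially weighted average of $\mathcal M$ under square loss. Draw $p_t$ from the corresponding distribution $q_t$ in Lemma 11.

Square loss is exp-concave on a bounded range, so the forecaster's loss exceeds that of any member by at most $C\log|\mathcal M|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Including the approximation error, we obtain

$$\sum_{t\le n}\big[(\widehat f_t(p_t)-Y_t)^2-(f(p_t)-Y_t)^2\big]\le C(\ell+l).$$

Each summand is bounded and has conditional mean $\mathbb E_{q_t}(\widehat f_t-f)^2$. Its conditional second moment is at most $C$ times that mean. By Freedman's inequality, the means sum to at most $C(\ell+l)$, except with probability $\epsilon e^{-\ell}$.

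Lemma 11 and Azuma's inequality now give, except with probability $2\epsilon e^{-\ell}$,

$$\sum_{t\le n}[f^*-f(p_t)]\le Cn\epsilon+\frac{CK(\ell+l)}{\epsilon}+C\sqrt{n(\ell+l)}\le Cn\epsilon.$$

The last step uses $\ell=n\epsilon^{\rho+2}$ and $\rho'<\rho$. Taking $\zeta$ to be the indicator of failure verifies Definition 1.

Proposition 3 therefore gives $\mathfrak R^*_{\rm MO}(T)\le CT^{(\rho+1)/(\rho+2)}$. Letting $\rho\downarrow3/2$ proves the exponent $5/7$. ∎
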